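# Prescribing the Ritz values of GMRES by nearly unitary similarity transformations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Vorst and Vuik related the superlinear convergence of GMRES to the convergence of Ritz values. We show that the Ritz values near the origin can be misleading at almost all steps, even for almost symmetric matrices. Suppose that $K$ steps of GMRES, for a given matrix and for all its shifts in a disc around the origin, reduce the residual by at most a factor $e^T$. Here $K$ is large, $T\ge\log K$ and $T^2\log^{20}K\le 0.99K$. Then a similarity transformation with condition number $1+o(1)$ can prescribe the Ritz values in a smaller disc, up to an explicit number per step, at all but $T^2\log^{20}K$ steps. The relative residual norms change only by a factor $1+o(1)$. For the eigenvalues $1,\dots,n$, with equal components in the starting residual, we prove that the order $T^2$ is optimal up to logarithmic factors and that our condition number is optimal to leading order. In this example superlinear convergence starts near step $n^{1/2}$, but the small Ritz values can be absent at almost all steps up to $n^a$, for any $a\in(1/2,2/3)$. The exponent $2/3$ is sharp.

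## Introduction

Our subject is the extent to which the Ritz values of a given step reflect the speed of GMRES. Van der Vorst and Vuik ([19]: Theorem 3), extending a result for conjugate gradients [18], proved for diagonalizable matrices that

$$\|r_{k+\ell}\|\le \frac{F_k}{|c_k|}\,\kappa\,\varepsilon^{(\ell)}\,\|r_k\|,\qquad F_k=\max_{j>\nu}\prod_{i\le\nu}\frac{|\theta_i|\,|\lambda_j-\lambda_i|}{|\lambda_i|\,|\lambda_j-\theta_i|}. \tag{1}$$

Here the $\lambda_j$ are the distinct eigenvalues, $\theta_1,\dots,\theta_\nu$ are Ritz values of step $k$, and $\kappa$ is the condition number of an eigenvector matrix. The number $c_k\ne0$ is the cosine of the $k$-th Givens rotation, and $\varepsilon^{(\ell)}$ is the minimum of $\max_{j>\nu}|q(\lambda_j)|$ over polynomials of degree at most $\ell$ with $q(0)=1$. The authors point out two limitations: the bound needs $|c_k|$ to be not too small, and they have no theory that makes the Ritz values converge in the superlinear phase.

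For arbitrary matrices nothing can be done about this. Eigenvalues and residual norms can be prescribed together [9], and Duintjer Tebbens and Meurant [7] showed that the Ritz values of all steps can be prescribed as well, provided that zero Ritz values correspond to stagnation. Theirs is the closest earlier result that we know. It gives no control over $\kappa$, and so leaves room for a much better theory when $\kappa$ is near 1.

We obtain a prescription theorem with $\kappa\to1$. It applies to any given matrix that satisfies the slow convergence assumption of the abstract. If $J$ of the $K$ steps are exempted, with $T^2\log^{20}K\le J\le0.99K$, then we need a similarity transformation $S$ with

$$\log\kappa(S)\le\frac{\pi\arccos\sqrt{J/K}+o(1)}{\log(J/T^2)-19\log\log K}. \tag{2}$$

For equidistant eigenvalues, as in the test problems of [19], we prove a lower bound of the same form. It follows for this family that the factor $1/|c_k|$ cannot be dropped from (1), even as $\kappa\to1$. We also find, up to logarithmic factors, how often the Ritz values must be near the smallest eigenvalues.

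A similarity transformation amounts to a change of inner product. Its effect on the GMRES residuals is studied in [14], and the effect of a random change on FOM and on the Ritz values in [10] and [20]. Poor Ritz values from a single subspace are exhibited in [15]. In the positive direction, the best FOM residual of the first $k$ steps is within a factor $\sqrt{k+1}$ of the GMRES residual [4].

Our approach uses the fact that a triangular matrix can be nearly unitary and yet far from diagonal. This is the phenomenon behind the similarity theorems for nests [13], [6], the logarithmic norm of triangular truncation [1], and the logarithm in perturbation bounds for the Cholesky factor [8]. We assume exact arithmetic. The results are asymptotic, and the powers of the logarithms have not been optimized.

Section 1 collects the facts that we need. Section 2 contains the construction. In Section 3 we apply it to equidistant eigenvalues and prove the lower bounds.

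## 1 Definitions and Preliminaries

All norms are 2-norms, and $\kappa(S)=\|S\|\|S^{-1}\|$. Let $A\in\mathbb C^{n\times n}$ be nonsingular, let $v=r_0/\|r_0\|$, and suppose that $v,Av,\dots,A^Kv$ are linearly independent. The *Arnoldi polynomials* $p_0=1,p_1,\dots,p_K$, with $\deg p_j=j$, are determined up to unimodular factors by the requirement that

$$V=[p_0(A)v,\dots,p_K(A)v]$$

has orthonormal columns. We write $p=(p_0,\dots,p_K)^T$. The Ritz values of step $k$ are the zeros of $p_k$.

Let $r_k(z)$ be the $k$-th GMRES residual for $A-zI$, started with $r_0$, and let $r_k=r_k(0)$. Then $\|r_k(z)\|$ is the minimum of $\|q(A)r_0\|$ over $\deg q\le k$, $q(z)=1$. Expansion of $q$ in the $p_j$ gives the well-known relations

$$\frac{\|r_0\|^2}{\|r_k(z)\|^2}=\sum_{j\le k}|p_j(z)|^2,\qquad |c_k|^2=1-\frac{\|r_k\|^2}{\|r_{k-1}\|^2}=\frac{|p_k(0)|^2}{\sum_{j\le k}|p_j(0)|^2}. \tag{3}$$

If $A$ is Hermitian positive definite, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$, then the $i$-th smallest zero of $p_j$ is at least $\lambda_i$. Hence

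$$|p_j(z)|\le|p_j(0)|\prod_{i\le j}(1+|z|/\lambda_i). \tag{4}$$

**Definition 1** *The $S$-process is GMRES for $SAS^{-1}$ with starting residual $Sr_0$. By $\mathcal L(\gamma)$ we denote the lower triangular matrices whose singular values lie in $[e^{-\gamma/2},e^{\gamma/2}]$.*

By the minimization property, the relative residual norms of the $S$-process differ from the original ones by at most a factor $\kappa(S)$.

**Lemma 1** *For every $S$ there is an $L\in\mathcal L(\log\kappa(S))$ such that the entries of $Lp$ are the Arnoldi polynomials of the $S$-process, up to factors of equal modulus. Conversely, every $L\in\mathcal L(\gamma)$ of order $K+1$ arises in this way from an $S$ with $\log\kappa(S)\le\gamma$.*

**Proof:** Scale $S$ so that $\|S\|=\|S^{-1}\|$, take a QR factorization $SV=\tilde VU$, and put $L=U^{-T}$. The vectors $(Lp)_k(SAS^{-1})Sv$ are the columns of $SVL^T=\tilde V$, so they are orthonormal. For the converse take $S=VL^{-T}V^*+I-VV^*$. □

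We cite two further results.

**Lemma 2** ([16]: Chapter I) *If $Z\in\mathbb C^{N\times N}$ and $\|Z\|\le1$, then there is a unitary operator $\mathcal U$ on a Hilbert space containing $\mathbb C^N$ such that $Z^t$ is the compression of $\mathcal U^t$ for all integers $t\ge0$.*

**Lemma 3** ([17]: Theorem 1.6) *Let $M_k$ be finitely many independent random $N\times N$ matrices with mean zero and $\|M_k\|\le\mu$. If $\|\sum\mathbb E M_kM_k^*\|$ and $\|\sum\mathbb E M_k^*M_k\|$ are at most $\sigma^2$, then*

$$\mathbb P\Big(\big\|\sum M_k\big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2/2}{\sigma^2+\mu t/3}\Big).$$

## 2 The prescription of Ritz values

In this section $K$ exceeds a suitable absolute constant, and $\eta=\log^{-2}K$. The constants in $O(\cdot)$ are absolute, and $o(1)$ tends to zero as $K\to\infty$, uniformly in all other data.

We look for a nearly unitary triangular $L$ that makes most entries of $Lp$ very small on a disc. Their zeros in that disc can then be moved at negligible cost. We first show that a matrix in which no row adds much to its predecessors is almost reproduced by a strictly triangular contraction. This is an interpolation result of the kind studied in [2].

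**Lemma 4** *Let $Y\in\mathbb C^{N\times m}$ have rows $y_1,\dots,y_N$, and put $G_k=I+\sum_{j\le k}y_j^*y_j$. Let $\omega>0$, suppose that $y_kG_{k-1}^{-1}y_k^*\le\omega$ for all $k$, and let $\rho=(1+\omega)^{-1/2}$. Then there is a strictly lower triangular $Z$ with $\|Z\|\le1$ and $\|ZY-\rho Y\|\le1$.*

**Proof:** Put $a=(1-\rho^2)^{1/2}=\rho\sqrt\omega$. The matrix $M_k=a^2G_{k-1}-\rho^2y_k^*y_k$ is positive semidefinite, and $M_k+y_k^*y_k=a^2G_k$. Matrices with equal Gram matrices are related by a partial isometry. Hence there are contractions $U_k,U_k'$ with

$$U_k\,aG_{k-1}^{1/2}=\begin{pmatrix}\rho y_k\\ M_k^{1/2}\end{pmatrix},\qquad U_k'\begin{pmatrix}y_k\\ M_k^{1/2}\end{pmatrix}=aG_k^{1/2}.$$

For $u\in\mathbb C^N$ and $s_0\in\mathbb C^m$ define $w\in\mathbb C^N$ recursively by

$$\begin{pmatrix}w_k\\ s_k'\end{pmatrix}=U_ks_{k-1},\qquad s_k=U_k'\begin{pmatrix}u_k\\ s_k'\end{pmatrix}.$$

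Then $|w_k|^2+\|s_k\|^2\le|u_k|^2+\|s_{k-1}\|^2$. So $w=Zu+Z_0s_0$, where $Z$ and $Z_0$ are contractions and $Z$ is strictly lower triangular. For $u=Yf$ and $s_0=af$, induction gives $s_k=aG_k^{1/2}f$ and $w=\rho Yf$. Therefore $ZY-\rho Y=-aZ_0$. □

The next lemma rotates the columns of a matrix into a random subset of its rows. The determinant count in its proof is borrowed from online row sampling [5].

**Lemma 5** *Let $X\in\mathbb C^{N\times m}$, with $N\le K$ and $\log\det(I+X^*X)\le\Delta$, where $\Delta\ge1$. Let $0<q\le0.99$ and $\alpha=\arccos\sqrt q$, and suppose that*

$$\Lambda_0=\log\frac{\eta^8qN}{2\Delta}\ge1 .$$

*Then the row indices can be divided into at most $\eta N$ "postponed" ones, at most $(1+\eta)qN$ "kept" ones, and the remaining "cleared" ones, and there are matrices $L$ and $E$ such that*

1. *$L\in\mathcal L(\pi\alpha/\Lambda_0+O(\eta))$, and $L$ agrees with the identity in the postponed rows and columns;*
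2. *$E$ is lower triangular and $\|E\|=O(\eta)$;*
3. *the cleared rows of $(L-E)X$ have norm $O(K^2)$.*

**Proof:** Put $\omega=2\Delta/(\eta^3N)$ and $\zeta=\eta^5q$. Then $\zeta/\omega=e^{\Lambda_0}$, so $\omega<\zeta<1$. Both $1/\omega$ and $1/q$ are at most $K$.

*Step 1: the postponed rows.* From the rows $x_k$ of $X$ we form rows $y_k=t_kx_k$ in succession, with $G_k$ as in Lemma 4. Let $\mu_k=x_kG_{k-1}^{-1}x_k^*$. If $\mu_k\le\omega$, take $t_k=1$. Otherwise postpone $k$ and take $t_k=\min\{\eta,\sqrt{\omega/\mu_k}\}$. The resulting matrix $Y$ satisfies the assumption of Lemma 4.

A postponed row multiplies $\det G_{k-1}$ by $1+t_k^2\mu_k\ge1+\eta^2\omega$. Since $G_N\le I+X^*X$, there are at most $2\Delta/(\eta^2\omega)=\eta N$ such rows. Let $P$ be the coordinate projection onto the other indices. Then

$$Y=(P+P')X,\qquad P'\text{ diagonal},\quad PP'=0,\quad\|P'\|\le\eta. \tag{5}$$

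*Step 2: a nearly Hermitian triangular matrix.* Take $Z$ and $\rho$ from Lemma 4, and define

$$\phi(w)=\frac1\Lambda\log\frac{1-(1-\zeta)w}{1-\rho w}=\sum_{t\ge1}\phi_tw^t,$$

with $\Lambda$ chosen so that $\phi(\rho)=1$. As $1-\rho\le1-\rho^2\le\omega<\zeta$, we have $\Lambda\ge\log(\zeta/(1-\rho^2))\ge\Lambda_0$ and

$$0\le\phi_t=\frac{\rho^t-(1-\zeta)^t}{t\Lambda}\le\min\{\zeta,1/t\}.$$

Hence $\sum\phi_t^2\le3\zeta$. Also $\sum\phi_t=\phi(1)\le1+(\log2)/\Lambda\le2$. For $|w|\le1$, the arguments of $1-(1-\zeta)w$ and $1-\rho w$ have the same sign and lie in $(-\pi/2,\pi/2)$. So $|\operatorname{Im}\phi(w)|\le\pi/(2\Lambda_0)$.

Put $\Phi=\phi(Z)$ and $\Psi=\Phi-\Phi^*$. By Lemma 2, $\Phi$ is the compression of $\phi(\mathcal U)$. For fixed $k$ the vectors $\mathcal U^te_k$, $t\in\mathbb Z$, are orthonormal, because $(Z^t)_{kk}=0$ for $t\ge1$. It follows that

$$\|\Phi\|\le2,\qquad\|\Psi\|\le\pi/\Lambda_0,\qquad\|\Phi e_k\|^2,\ \|\Phi^*e_k\|^2\le3\zeta. \tag{6}$$

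Factoring $Z-\rho I$ out of $Z^t-\rho^tI$ gives $\|(Z^t-\rho^tI)Y\|\le1/(1-\rho)$. Therefore

$$\|\Phi Y-Y\|\le2/(1-\rho)=O(K). \tag{7}$$

*Step 3: the kept rows.* Each index that is not postponed is kept with probability $q$, independently, and is cleared otherwise. Let $D$ be diagonal, with entries $d_k=-\tan\alpha$, $\cot\alpha$ and $0$ for kept, cleared and postponed indices respectively. The nonzero entries have mean 0 and variance 1, and

$$D^2=P+bD,\qquad b=\cot\alpha-\tan\alpha,\qquad |b|,\ \|D\|=O(q^{-1/2}).$$

For $M,M'\in\{\Phi,\Phi^*\}$ we apply Lemma 3 to $MDM'=\sum d_k(Me_k)(e_k^*M')$. By (6) we may take $\mu=O(\sqrt\zeta)$ and $\sigma^2=12\zeta$. So, with probability $1-o(1)$,

$$\|MDM'\|=O(\sqrt\zeta\log K)=O(\eta^2\sqrt q)\qquad(M,M'\in\{\Phi,\Phi^*\}). \tag{8}$$

By Chebyshev's inequality, more than $(1+\eta)qN$ indices are kept with probability at most $1/(\eta^2qN)\le\eta^6$. We fix an outcome for which (8) holds and at most $(1+\eta)qN$ indices are kept. From (8) and $D^2=P+bD$ we also get $\|D\Phi\|,\|\Phi D\|=O(1)$.

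*Step 4: the matrix $L$.* Let

$$Q=P\Phi D-D\Phi P,\qquad L=\exp(\alpha Q).$$

The matrix $Q$ is lower triangular, has norm $O(1)$, and vanishes in the postponed rows and columns. We have $Q+Q^*=C+C^*$ with $C=P\Psi D$. By (8),

$$\|C\|^2\le\|\Psi(P+bD)\Psi^*\|\le\|\Psi\|^2+O(\eta^2),\qquad\|C^2\|\le\|\Psi D\Psi\|\|D\|=O(\eta^2).$$

The Gram matrix of $[C,\ C^*]$ shows that $\|CC^*+C^*C\|\le\|C\|^2+\|C^2\|$. Hence $\|C+C^*\|^2\le\|C\|^2+3\|C^2\|$ (compare [11]), and $\|Q+Q^*\|\le\pi/\Lambda_0+O(\eta)$. Since $|\frac{d}{dt}\log\|e^{tQ}u\||\le\frac12\|Q+Q^*\|$ for $u\neq0$, assertion 1 follows.

*Step 5: the action on $X$.* Write $M\equiv M'$ if $M-M'=EX+F$, with $E$ lower triangular of norm $O(\eta)$ and $\|F\|=O(K^2)$. By (7), $MY\equiv M\Phi Y$ whenever $\|M\|=O(K)$. With (5) and (8) this gives

$$P\Phi DY\equiv0,\qquad(bP-D)\Phi DY\equiv0,$$

$$D\Phi PX\equiv D\Phi Y\equiv DY,\qquad P\Phi PX\equiv P\Phi Y\equiv PY.$$

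For $W=PX=PY$ we conclude that

$$QW=P\Phi DY-D\Phi PX\equiv-DW,\qquad QDW=P\Phi PX+(bP-D)\Phi DY\equiv W.$$

So $W(t)=(\cos t)W-(\sin t)DW$ satisfies $QW(t)\equiv W'(t)$, and

$$PLX-W(\alpha)=\int_0^\alpha e^{(\alpha-t)Q}\big(QW(t)-W'(t)\big)\,dt\equiv0 .$$

The cleared rows of $W(\alpha)$ vanish, because $\cos\alpha-\sin\alpha\cot\alpha=0$. This proves assertions 2 and 3. □

**Theorem 1** *Let $K$ be sufficiently large, $R>0$ and $T\ge\log K$, and suppose that*

$$\|r_K(z)\|\ge e^{-T}\|r_0\|\qquad\text{for }|z|\le4R. \tag{9}$$

*Let $T^2\log^{20}K\le J\le0.99K$. Then there is a set $\mathcal E\subset\{1,\dots,K\}$ of at most $J$ steps with the following property. For every other step $k\le K$ choose a list $\Theta_k$, possibly empty, of at most*

$$\min\{k,\ T/\log(3+\|A\|/R)\}$$

*points in the disc $|z|\le R$. Then there is an $S$ satisfying (2) such that, at each of these steps, the Ritz values of the $S$-process in that disc are exactly $\Theta_k$, with multiplicities. If $A$ and $r_0$ are real and each $\Theta_k$ is closed under conjugation, then $S$ can be taken real.*

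**Proof:** By scaling we may assume that $R=1$. Write $p(z)=\sum a_iz^i$. By (3), (9) and Cauchy's estimate, $\|a_i\|\le e^T4^{-i}$. Let $m=\lceil9T\rceil$, and let $X$ consist of the rows with indices $1,\dots,K$ of

$$e^{9T}[a_0,\,2a_1,\dots,2^{m-1}a_{m-1}].$$

Then $\|X\|\le2e^{10T}$. So $\Delta=m\log(1+4e^{20T})=O(T^2)$ can be used in Lemma 5 for every subset of these rows.

We apply Lemma 5 to $X$ with $q=(1-1/\log K)J/K$. As long as the number $N$ of postponed rows exceeds $2\eta J$, we apply it again to these rows of $X$, in their original order, with $q=\eta J/N$. In these later rounds $N\le\eta K$, so $J/K\le q\le1/2$. In every round $qN\ge\eta J$, and therefore

$$\alpha\le\arccos\sqrt{J/K}+o(1),\qquad\Lambda_0\ge\Lambda_*:=\log(J/T^2)-19\log\log K.$$

Note that $\log\log K\le\Lambda_*\le\log K$. The number of rounds is $s=O(\log K/\log\log K)$, so $\eta s=o(1/\log K)$. Let $\mathcal E$ consist of all kept indices and those still postponed at the end. Then

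$$|\mathcal E|\le(1+\eta)(1-1/\log K)J+2\eta Js+2\eta J\le J.$$

We assemble a lower triangular $L$ of order $K+1$. If $k$ was kept or cleared in some round, then row $k$ is taken from the matrix $L-E$ of that round and padded with zeros. The other rows are those of the identity. Apart from an error of norm $O(\eta s)=o(1)/\Lambda_*$, this is a direct sum of an identity and blocks from assertion 1 of Lemma 5, on disjoint index sets. Hence $L\in\mathcal L(\gamma)$, with $\gamma$ equal to the right-hand side of (2). In particular $\|L\|\le2$.

Let $k\ge1$, $k\notin\mathcal E$ and $f=(Lp)_k$. Splitting the Taylor series after $m$ terms, we find for $|z|\le2$ that

$$|f(z)|\le O(\sqrt m\,K^2e^{-9T})+2e^T2^{1-m}\le e^{-4T}.$$

Let $w$ be the monic polynomial with zeros $\Theta_k$, and let $d$ be its degree, so that $(3+\|A\|)^d\le e^T$. Write $f=wg+u$ with $\deg u<d$. By Cauchy's formula on $|z|=2$, the divided differences of $f$ at points of $\Theta_k$ are at most $2e^{-4T}$ in modulus. Newton's formula for $u$ then gives $\|u(A)v\|\le e^{-3T}$, and $|u(z)|\le e^{-3T}$ for $|z|\le2$. Since $|w|\ge1$ on $|z|=2$, the maximum principle gives $|g|\le2e^{-3T}<e^{-2T}$ for $|z|\le2$.

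Now replace $f$ by

$$f-u+e^{-2T}w=w\,(g+e^{-2T}).$$

Its zeros in $|z|\le1$ are exactly $\Theta_k$. As $d\le k$, the matrix $L$ stays lower triangular. Its $k$-th row changes by $\|(e^{-2T}w-u)(A)v\|\le2e^{-T}\le2/K$. All these changes together have norm at most $2/\sqrt K$, which is absorbed by the $o(1)$ in (2). Lemma 1 now supplies $S$. For real data all matrices in the construction can be taken real. □

The right-hand side of (2) tends to zero for every admissible $J$. So the relative residual norms are preserved up to a factor $1+o(1)$.

If $A$ is Hermitian positive definite, then by (4) the assumption (9) holds whenever

$$T\ge\log\frac{\|r_0\|}{\|r_K\|}+4R\sum_{i\le K}\frac1{\lambda_i}.$$

When this quantity is bounded by a power of $\log K$, so is the number of steps that we must exempt.

There is no conflict with (1). The proof and (3) show that $|c_k|\le2e^{-2T}$ at the prescribed steps. The progress of GMRES has been moved to the steps in $\mathcal E$, in portions too small to alter the convergence curve by more than the factor $\kappa(S)$.

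## 3 Equidistant eigenvalues

We now take

$$A=\operatorname{diag}(1,2,\dots,n),\qquad r_0=(1,\dots,1)^T,$$

and let $n\to\infty$. The matrices $SAS^{-1}$ have $S$ as an eigenvector matrix. The first test matrices of [19] have this form, with $n=100$ and a modified second eigenvalue. For the symmetric problem see also [3].

We choose the signs so that $p_j(0)>0$ for $0\le j<n$. We write $(x)_l=x(x+1)\cdots(x+l-1)$ and

$$\beta_j=\prod_{i=1}^j\frac{n+i}{n-i},\qquad\tau_j=j(j+1).$$

**Lemma 6** *For $0\le j<n$ and integers $s\ge0$,*

$$p_j(0)^2=(2j+1)\beta_j,\qquad p_j(-s)=p_j(0)\sum_{l=0}^s\binom sl\frac{\prod_{i=0}^{l-1}(\tau_j-\tau_i)}{l!\,(n+1)_l}.$$

**Proof:** The $p_j$ are normalized Hahn polynomials with both parameters zero ([12]: Section 9.5):

$$p_j(z)=\sqrt{\frac{2j+1}{\beta_j}}\sum_{i=0}^ja_i\frac{(1-z)_i}{i!},\qquad a_i=\frac{(-j)_i(j+1)_i}{i!\,(1-n)_i}.$$

We substitute $(1+s)_i/i!=\sum_l\binom sl\binom il$. For $l\le j$ the Chu–Vandermonde formula gives

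$$\sum_ia_i\binom il=a_l\frac{(-n-j)_{j-l}}{(1-n+l)_{j-l}}=\beta_j\frac{\prod_{i=0}^{l-1}(\tau_j-\tau_i)}{l!\,(n+1)_l}.$$

For $l>j$ the first and last expressions both vanish. □

Thus $p_j(0)$ increases with $j$. From (3), by telescoping, and from (4) we obtain

$$\frac{\|r_0\|^2}{\|r_k\|^2}=(n+k+1)\beta_k-n,\qquad|p_j(z)|\le n^{\varrho}p_j(0)\quad(|z|\le\varrho,\ \varrho\ge1). \tag{10}$$

We have $\log\beta_k\ge k^2/n$, and $\log\beta_k\sim k(k+1)/n$ for $k=o(n)$. For $\sqrt n\ll k\ll n$ the reduction factor $\|r_k\|/\|r_{k-1}\|$ is $1-(1+o(1))k/n$. So the superlinear phase begins at $k$ of order $\sqrt n$.

**Definition 2** *Fix an integer $\nu\ge1$ and a number $0<\delta<1/2$. A step of the $S$-process is called faithful if each of the eigenvalues $1,\dots,\nu$ has a Ritz value of that step at distance less than $\delta$.*

From now on $n$ is sufficiently large in terms of $\nu$ and $\delta$. We let $L$ be the $n\times n$ matrix that Lemma 1 associates with $S$, and we put $\gamma=\log\kappa(S)$. For an interval $I$ of indices, the principal submatrix $L_I$ also belongs to $\mathcal L(\gamma)$, because $(L_I)^{-1}=(L^{-1})_I$. The next lemma shows that $L_I$ must move a certain monotone vector almost entirely into the faithful steps.

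**Lemma 7** *Let $\kappa(S)\le n$ and $\sqrt n\log^3n\le k<n$, and put $h_k=\lceil n^2\log^9n/k^3\rceil$. There are numbers $0<\xi_{k+1}\le\dots\le\xi_{n-1}$ such that*

$$\|PL_I\xi_I\|\le2n^{-2}\|L_I\xi_I\| \tag{11}$$

*for every $I=\{k+1,\dots,l\}$ with $k+h_k\le l<n$. Here $P$ is the coordinate projection onto the unfaithful steps in $I$. Moreover, the $S$-process has $|c_j|<1/n$ at every unfaithful step $j$ with $k\le j<n$.*

**Proof:** Put $t=k^2/n\ge\log^6n$ and $m=\lfloor t/\log^3n\rfloor$. Both $m$ and $h_k$ are at most $k$.

Let $j\ge k$ be unfaithful, and put $f=(Lp)_j/(np_j(0))$. Since $\|L\|\le\sqrt n$, (10) gives $|f(z)|\le n^\varrho$ for $|z|\le\varrho$, $\varrho\ge1$. There is an integer $1\le i\le\nu$ such that $f$ has no zero in $|z-i|<\delta$. The matrix $V$ is now orthogonal, so $\|p(i)\|=\sqrt n$, and $|f(i)|\le1/p_j(0)\le e^{-t/2}$.

The function $\log(n^{\nu+1}/|f|)$ is nonnegative and harmonic in $|z-i|<\delta$, and is at least $t/2$ at the centre. By Harnack's inequality it is at least $t/6$ for $|z-i|\le\delta/2$. We apply the three circles theorem with centre $i$ and radii $\delta/2$, $\varrho=m+\nu$ and $e\varrho$. The inner circle has weight $1/\log(2e\varrho/\delta)\ge1/\log n$, and $|f|\le n^{4\varrho}$ on the outer one. Therefore

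$$|f(-s)|\le\exp\Big(4\varrho\log n-\frac t{6\log n}\Big)\le\exp\Big(-\frac t{7\log n}\Big),\qquad s=0,\dots,m. \tag{12}$$

By (3) and $\|L^{-1}\|\le\sqrt n$ we have $|c_j|\le n^{3/2}|f(0)|$. This proves the last assertion.

Let $C_m$ be the Chebyshev polynomial of degree $m$, let $g(\tau)=C_m(2\tau/\tau_k-1)$, and define $\xi_j=p_j(0)g(\tau_j)$ for $0\le j<n$. These numbers are positive and increasing for $j\ge k$, and $|\xi_j|\le p_k(0)$ for $j\le k$. For $l\ge k+h_k$,

$$g(\tau_l)\ge C_m(1+2h_k/k)\ge\tfrac12\exp\big(m\sqrt{h_k/k}\big)\ge\tfrac12\exp\big(\tfrac12\log^{3/2}n\big).$$

Hence

$$\|(\xi_0,\dots,\xi_k)\|\le n^{-3}\xi_l. \tag{13}$$

The nodes $\tau_0,\dots,\tau_m$ are distinct integers at which $|g|\le1$, so the divided differences of $g$ on them are at most $m+1$ in modulus. Binomial inversion in Lemma 6 gives

$$p_j(0)\prod_{i=0}^{d-1}(\tau_j-\tau_i)=d!\,(n+1)_d\sum_{s=0}^d(-1)^{d-s}\binom dsp_j(-s).$$

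With Newton's formula for $g$ we obtain $\xi=\sum_{s=0}^mb_s\,p(-s)$, where $\sum|b_s|\le n^{O(m)}=\exp(O(t/\log^2n))$. So (12) yields $|(L\xi)_j|\le n^{-3}\xi_j$ for every unfaithful $j>k$. Together with (13) this gives

$$\|PL_I\xi_I\|\le n^{-3}\|\xi_I\|+\sqrt n\,n^{-3}\xi_l\le2n^{-5/2}\|\xi_I\|\le2n^{-2}\|L_I\xi_I\|.\qquad\square$$

We also need a bound for the angle through which a triangular matrix can turn a vector. It rests on the classical estimate for triangular truncation [1], which we rederive in block form.

**Lemma 8** *Let $L\in\mathcal L(\gamma)$, let $P$ be a coordinate projection with a kernel of dimension $g$, and put $\vartheta(x)=\arcsin(\|Px\|/\|x\|)$ for $x\ne0$. Then*

$$\vartheta(x)\le\vartheta(Lx)+\frac\gamma\pi\big(\log(g+1)+5\big).$$

**Proof:** Divide the indices into $b\le2g+1$ consecutive blocks, on each of which $P$ is zero or the identity. Let $\mathcal T(M)$ be the strictly lower block part of $M$ plus half its block diagonal. Let $U_t$ multiply the $j$-th block by $e^{ijt}$. Then

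$$\mathcal T(M)=\frac M2+\frac1{2\pi i}\int_{-\pi}^\pi\sigma(t)U_tMU_t^*\,dt,\qquad\sigma(t)=\sum_{d=1}^{b-1}\sin(dt)+\frac{\sin(bt)}2=\frac{1-\cos(bt)}{2\tan(t/2)}.$$

On $(0,\pi)$ the function $\sigma$ is nonnegative, and its integral is at most $\sum_{d\le b,\ d\text{ odd}}2/d\le2+\log b$. Hence $\|\mathcal T(M)\|\le\pi^{-1}(\log(g+1)+5)\|M\|$.

With $G=L^*L$, consider

$$\dot L_t=\mathcal T(M_t)L_t,\qquad M_t=L_t^{-*}(G^t\log G)L_t^{-1},\qquad L_0=I.$$

Since $\mathcal T(M_t)+\mathcal T(M_t)^*=M_t$, we have $L_t^*L_t=G^t$. So the solution exists on $[0,1]$. It is block lower triangular, and $\|M_t\|=\|\log G\|\le\gamma$ because $G^{t/2}L_t^{-1}$ is unitary.

The unit vector $L_tx/\|L_tx\|$ moves with speed at most $\|\mathcal T(M_t)\|$, and $\vartheta$ is the angle with $\ker P$. This proves the inequality with $L_1$ in place of $L$. Finally, $LL_1^{-1}$ is unitary and block triangular, hence block diagonal. It commutes with $P$, so $\vartheta(Lx)=\vartheta(L_1x)$. □

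**Theorem 2** *Let $n$ be sufficiently large and $\kappa(S)\le n$.*

1. *Let $\sqrt n\log^3n\le k<n$. If $|c_k|\ge1/n$, then step $k$ is faithful. If $k+h_k<n$, then one of the steps $k+1,\dots,k+h_k$ is faithful. In particular, all steps $j$ with $n^{2/3}\log^3n+1\le j<n$ are faithful.*
2. *Let $\sqrt n\log^4n\le K\le n^{2/3}$, $T=K^2/n$ and $T^2\le J\le K$. If at most $J$ of the first $K$ steps are faithful, then*

$$\log\kappa(S)\ge\frac{\pi\arccos\sqrt{J/K}-o(1)}{\log(J/T^2)+14\log\log n}. \tag{14}$$

**Proof:** Part 1 follows from Lemma 7, since (11) is impossible when $P$ is the identity, and $h_k=1$ for $k\ge n^{2/3}\log^3n$.

For part 2 put $h=\lceil K\log^{13}n/T^2\rceil$. Then $h=o(K)$, and $h_k=o(h)$ for $k\ge K/\log n$. There are $(1-o(1))K/h$ disjoint intervals $\{k+1,\dots,k+h\}$ with $k\ge K/\log n$ and $k+h\le K$. We choose one that contains $g\le(1+o(1))Jh/K$ faithful steps. Then

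$$\log(g+1)+5\le\log(J/T^2)+14\log\log n.$$

So it suffices to prove that

$$\psi:=\arcsin(2n^{-2})+\frac\gamma\pi\big(\log(g+1)+5\big)\ge\arccos\sqrt{J/K}-o(1).$$

We may assume that $\psi<\pi/2$. Let $\chi_j=1$ if $j\ge k+h_k$ and $j$ is unfaithful, and $\chi_j=0$ otherwise. Then

$$\sum_{j=k+1}^l(\chi_j-\sin^2\psi)\,\xi_j^2\le0\qquad(k<l\le k+h).$$

For $l\ge k+h_k$ this follows from (11) and Lemma 8, applied to $L_I$. For smaller $l$ it is trivial. Since $\xi_j^{-2}$ is positive and nonincreasing, summation by parts gives $\sum_{j=k+1}^{k+h}\chi_j\le h\sin^2\psi$. This sum is at least $h-h_k-g$. Hence $\cos^2\psi\le(g+h_k)/h\le J/K+o(1)$, as required. □

For $S=I$ we have $|c_k|^2\ge1/(k+1)$ by (3), so every step beyond $\sqrt n\log^3n$ is faithful. Theorems 1 and 2 together show how much nonsymmetry is needed to destroy this.

**Corollary 1** *Fix $1/2<a<2/3$ and let $K=\lfloor n^a\rfloor$. Let $\kappa_*(J)$ be the infimum of $\kappa(S)$ over all $S$ for which at most $J$ of the first $K$ steps are faithful. For fixed $q$ and $b$, as $n\to\infty$,*

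$$\kappa_*(qK)=1+\frac{\pi\arccos\sqrt q+o(1)}{(2-3a)\log n}\qquad(0<q\le0.99),$$

$$\kappa_*(n^b)=1+\frac{\pi^2/2+o(1)}{(b+2-4a)\log n}\qquad(4a-2<b<a),$$

*whereas $\kappa_*(n^b)\ge n$ for $b<4a-2$ and large $n$. The first two values are attained asymptotically by real $S$ for which all but $J$ of the first $K$ steps have no Ritz value at all in the disc $|z|\le K^2/(n\log n)$.*

**Proof:** Let $T=K^2/n$ and $R=T/\log n$. For $|z|\le4R$, (3) and (10) give $\|r_0\|/\|r_K(z)\|\le n^{4R}\sqrt{2n\beta_K}\le e^{5T}$. We apply Theorem 1 with $5T$ in place of $T$ and all $\Theta_k$ empty. Since $R>\nu+1$ for large $n$, this gives the upper bounds. The matching lower bounds are (14).

If $\kappa(S)\le n$, then part 1 of Theorem 2 gives at least a positive constant times $K^4/(n^2\log^9n)$ faithful steps between $K/2$ and $K$. This exceeds $n^b$ when $b<4a-2$. □

In these examples the number of digits gained per step grows without bound relative to its value at step $\sqrt n$, although almost no step has a small Ritz value. The opposite error is possible too: exact Ritz values need not be followed by faster convergence.

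**Corollary 2** *Let $n$ be large, $K=\lfloor\sqrt n\rfloor$ and $R=\lfloor n^{1/5}\rfloor$. There is a real $S$ with $\kappa(S)=1+O(1/\log n)$ such that the following holds for the $S$-process at all but $2n^{9/20}$ steps $k\le K$. The eigenvalues $1,\dots,R$ are exact Ritz values and $c_k\ne0$, but, with these eigenvalues selected in (1),*

$$\|r_{k+K}\|\ge\exp(n^{1/10})\,F_k\,\kappa(S)\,\varepsilon^{(K)}\,\|r_k\|.$$

**Proof:** By (10), assumption (9) holds with $T=5R\log n$. We apply Theorem 1 with $J=n^{9/20}$, taking $\Theta_k=\{1,\dots,R\}$ for $k\ge R$ and $\Theta_k$ empty otherwise. At the prescribed steps $k\ge R$ we have $F_k=1$, and $c_k\neq0$ because zero is not a Ritz value. The Chebyshev bound on $[R,n]$ gives

$$\varepsilon^{(K)}\le2\exp(-2K\sqrt{R/n})=\exp(-(2+o(1))n^{1/10}).$$

On the other hand $\|r_{k+K}\|/\|r_k\|\ge\|r_{2K}\|/\|r_0\|$. By (10) and $\beta_{2K}=O(1)$, this is at least a positive constant times $n^{-1/2}$. □

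## 4 Conclusions

Neither limitation of the bound (1) disappears when the eigenvalues are positive and the eigenvector condition number tends to 1. Without the factor $1/|c_k|$ the bound can fail at almost all steps. Likewise, superlinear convergence can proceed while almost all steps lack Ritz values near the smallest eigenvalues.

For equidistant eigenvalues with equal components, and $\kappa(S)\le n$, a weaker relation does hold. Beyond step $\sqrt n\log^3n$, the smallest eigenvalues are approximated whenever $|c_k|\ge1/n$. Up to logarithmic factors, they are approximated at least once in every $n^2/k^3$ steps, and at all steps beyond $n^{2/3}$.

Theorem 1 applies to every matrix that satisfies its assumptions, but we have proved its optimality only on this family. Our transformations $S$ are specially constructed, and we make no claim about typical ones or about harmonic Ritz values.
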